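\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{When Express Lane Credits Benefit Every User\\ and Toll Discounts Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Travel credits and toll discounts are meant to protect travelers who would lose from express lane pricing. We ask whether either instrument can leave every user better off than no tolling. We study acyclic networks with an express lane on every edge, fixed demand, convex latencies, and time-invariant values of time. Our main result concerns smooth, strictly increasing latencies and a non-degenerate untolled equilibrium whose origin-destination pairs are linked by shared roads. If some used route imposes a larger congestion externality than an equally fast alternative, then non-tradable credits issued to all users strictly reduce every user's average travel time. The policy involves no money and requires no knowledge of values of time. If there is no such route, no small intervention that leaves the other lanes free reduces even the total travel time. In contrast, on single-pair series-parallel networks with strictly increasing latencies and at most half of the capacity tolled, every discount policy without refunds that changes traffic harms some users. Finally, for Bureau of Public Roads latencies with a common exponent, we determine the exact worst-case ratio between the total travel time of the best credit policy and the system optimum. For affine latencies on two-lane roads, it is about $1.21$, compared to $4/3$ without tolls. No policy that leaves the other lanes free has a better guarantee.
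\end{abstract}

\section{Introduction}

Express lanes are a politically attractive form of congestion pricing, because the adjacent general-purpose (GP) lanes stay free. However, an express lane is fast only because traffic has been moved out of it, and users who remain in the GP lanes absorb that traffic. Agencies have responded with two kinds of subsidy. Credit-based congestion pricing (CBCP) gives users a budget that can be spent only on tolls, while discount-based congestion pricing (DBCP) lowers the toll that they pay.

\citet{Chiu2026} compared the two policies on a highway corridor, using a weighted sum of user costs and revenue. Under conditions on the user population and the agency's constraints, they proved that discounts do at least as well as credits whenever revenue is weighted at least as heavily as subsidized users' costs. They also observed that both policies burden the unsubsidized users with the lowest values of time (VoTs). They left networks with competing routes, and other welfare criteria, for future work.

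These open questions lead back to the reason for having subsidies at all: \emph{can express lanes be priced so that nobody loses?} On a corridor with convex latencies, no policy reduces total travel time, so one user's time saving is another's delay. We show that route choice changes this picture, and that it separates credits from discounts.

Credits have two effects that a corridor does not reveal. Suppose that every express toll is proportional to the time that the lane saves. A budget then buys a fixed number of minutes wherever it is spent, so all users choose routes by GP travel times, whatever their VoTs. The agency can therefore use the gap between the two lanes to steer traffic, including traffic that never pays. Moreover, the budgets determine who receives the saved minutes, so travel time becomes transferable between users who share a road. Steering and transfers are first-order effects of a small gap, whereas the loss from unbalanced lanes is of smaller order.

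\paragraph{Contributions:} We use the model of \citet{Chiu2026} with time-invariant VoTs, and allow credits to be issued to every user. We establish the following results.
\begin{enumerate}
\item Suppose that latencies are smooth, convex and strictly increasing, that the untolled equilibrium is non-degenerate, and that its origin-destination (o-d) pairs are linked by shared roads. Then credits can strictly benefit \emph{every} user with an arbitrarily small change in traffic if and only if the untolled flow fails to minimize total travel time over its own fastest routes. The same condition is necessary for any small intervention with free GP lanes to reduce total travel time (Thm.~\ref{thm:main}). A variant also raises revenue (Cor.~\ref{cor:revenue}).
\item On single-pair series-parallel networks with strictly increasing latencies and an express capacity share $s\le 1/2$, every DBCP policy that changes traffic harms some users. So does every such CBCP policy that leaves at least a share $s$ of users without credits (Thm.~\ref{thm:losers}). Whenever a discount reduces total travel time on these networks, a uniform credit reduces everyone's travel time (Cor.~\ref{cor:reverse}).
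\item For Bureau of Public Roads (BPR) latencies with exponent $n$, we give a formula $\rho(n,s)$ for the worst-case ratio of the best credit policy's total travel time to the system optimum. No policy with free GP lanes has a smaller worst-case ratio (Thm.~\ref{thm:poa}). For $s=1/2$ and $n\ge2$, discounts with fixed eligibility do not improve on the untolled worst case (Prop.~\ref{prop:discount}).
\end{enumerate}

Sec.~\ref{sec:related} reviews related work, and Sec.~\ref{sec:model} presents the model. Sec.~\ref{sec:impl} identifies flows that credits can implement. Sec.~\ref{sec:pareto} compares the policies by their effects on individual users, and Sec.~\ref{sec:poa} compares their worst-case efficiency. Sec.~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

Our CBCP and DBCP models follow \citet{Jalota2023} and \citet{Chiu2026}. The proposal to issue toll credits to all drivers goes back to \citet{Kockelman2005}. Our results do not conflict with the corridor theorem of \citet{Chiu2026}, since we use a different criterion and our gains come from route choice.

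The idea of rotating users through a restricted facility so that all of them gain is due to \citet{Daganzo1995}, who combined rationing and pricing on a single facility. \citet{Lawphongpanich2010} and \citet{Song2014} formulated mathematical programs that search for Pareto-improving tolls and rationing schemes on networks. \citet{Hall2018} obtained Pareto improvements from pricing a portion of the lanes in a bottleneck model in which congestion reduces throughput. Other approaches compensate losers with money, through refunds \citep{Guo2010}, tradable credits \citep{Yang2011}, or a compensated low-priority tier \citep{Kang2026}. In particular, \citet{Guo2010} characterize when VoT-specific refunds can benefit everyone, and give a sufficient condition for VoT-independent refunds. Artificial currencies avoid money, and have been studied on parallel roads \citep{Salazar2021} and at a bottleneck \citep{Elokda2024}. Thm.~\ref{thm:main} differs in giving an exact local existence criterion on networks with many o-d pairs, with no money and a free lane on every road.

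The closest use of lanes to steer route choice is due to \citet{Li2026}. For identical users and linear latencies, they show that priority fees which make users indifferent between two service classes induce optimal routing. We use the same indifference. In their model, users pay in money, and priority reorders users without wasting capacity. In ours, VoTs are arbitrary and unbalanced lanes do waste capacity, as in the second-best tolling model of \citet{Verhoef1996}. Improving equilibria by raising latencies was studied by \citet{Christodoulou2014}. Our worst-case analysis extends the bound of \citet{Roughgarden2003} and uses the variational argument of \citet{Correa2004}. The route comparison in App.~\ref{app:losers} is a standard series-parallel argument \citep{Milchtaich2006}.

\section{CBCP and DBCP Policies}\label{sec:model}

\subsection{Setup}

Consider an acyclic network with edge set $E$ and a finite set $\mathcal P$ of o-d pairs, where pair $p$ has demand $d_p>0$ in each of $T$ periods. Users are non-atomic and form finitely many groups. Group $g$ has an o-d pair, a demand $d^g>0$, and a time-invariant VoT $v^g>0$.

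Each edge has an express lane with a share $s\in(0,1)$ of its capacity, and a GP lane with the remainder. If these carry flows $x_{e,1}$ and $x_{e,2}$, we define the total flow and the two \emph{loads} by
\[
x_e:=x_{e,1}+x_{e,2},\qquad w_e:=\frac{x_{e,1}}{s},\qquad u_e:=\frac{x_{e,2}}{1-s}.
\]
Thus $x_e=sw_e+(1-s)u_e$. The lane travel times are $\ell_e(w_e)$ and $\ell_e(u_e)$, where $\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous, non-decreasing and convex. We call $\Delta_e:=\ell_e(u_e)-\ell_e(w_e)$ the \emph{gap}. After rescaling the argument of $\ell_e$, the model of \citet{Chiu2026} with $n_{GP}$ GP lanes is the case $s=1/(1+n_{GP})$.

A \emph{trip} $r$ is a route together with a lane on each of its edges. A \emph{flow} $y$ distributes each group's demand over trips in one period. We write $L_r$ for the travel time of trip $r$, $\bar L_p$ for the average travel time of pair $p$, and $C(y):=\sum_p d_p\bar L_p$ for the total travel time. The \emph{GP time} of a route is $\sum_e\ell_e(u_e)$, summed over its edges, and $D_p$ is the least GP time of a route of pair $p$. Since $z\mapsto z\ell_e(z)$ is convex,
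\begin{equation}\label{eq:jensen}
C(y)\ \ge\ S(x):=\sum_{e}x_e\ell_e(x_e),
\end{equation}
with equality when $w_e=u_e$ on all edges. The system optimum $C^\star:=\min_y C(y)$ is therefore the usual minimum of $S$.

Without tolls, we may take $w_e=u_e=x_e^0$, where $x^0$ is a Wardrop equilibrium for the latencies $\ell_e$. Let $L_p^0$ be the untolled travel time of pair $p$, and let $C^0:=S(x^0)$. We call a route \emph{fastest} if its untolled travel time is $L^0_p$.

A group's \emph{cost} is $v^g$ times its travel time, plus its cash payments, averaged over its users and the periods. Revenue is not refunded. A group \emph{gains} or \emph{loses} if its cost is strictly below or above $v^gL_p^0$, respectively. Under each policy below, an \emph{equilibrium} is a sequence of flows $(y_1,\dots,y_T)$ in which each group minimizes its cost over its feasible choices, taking lane travel times as given.

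\subsection{Discount-Based Congestion Pricing (DBCP)}

A \emph{$k$-tier DBCP policy} partitions the groups into $k$ tiers. Users in tier $j$ pay $\sigma^j_{e,t}\ge0$ in cash to use the express lane of edge $e$ in period $t$. The policies of \citet{Chiu2026} have two tiers, which pay a toll $\tau_{e,t}$ and a discounted toll $(1-\alpha_{e,t})\tau_{e,t}$.

\subsection{Credit-Based Congestion Pricing (CBCP)}

A \emph{CBCP policy} sets express tolls $\tau_{e,t}\ge0$ and gives each \emph{eligible} group a budget $B^g\ge0$. The group's total toll charges over the $T$ periods may not exceed $B^g$, and it pays no cash. Ineligible groups pay tolls in cash. In the variant with \emph{top-ups}, eligible groups may pay charges in excess of $B^g$ in cash. As in \citet{Chiu2026}, budgets are pooled within a group. Prop.~\ref{prop:personal} treats budgets that bind each user separately.

We call a CBCP policy \emph{universal} if all groups are eligible, there are no top-ups, and the budget per user depends only on the o-d pair.

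\begin{definition}[\textbf{Voluntary flow}]
A flow is voluntary if $L_r\le D_p$ for every trip $r$ used by every pair $p$.
\end{definition}

In words, nobody takes longer than the best free trip. Every CBCP or DBCP equilibrium consists of voluntary flows, since switching to a faster all-GP trip saves time and adds no charge. The same holds under any policy in which such a switch never costs a user money or entitlements. This is what we mean by a policy that leaves the GP lanes free.

\section{Implementing Flows with Credits}\label{sec:impl}

\begin{definition}[\textbf{Supported flow}]
A flow is supported if $\Delta_e\ge0$ on every edge, and every trip used by each pair $p$ follows a route whose GP time is $D_p$.
\end{definition}

This definition does not restrict which users occupy the express lanes. The next lemma shows that credits implement every such assignment at the level of o-d pairs.

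\begin{lemma}\label{lem:impl}
Let $y$ be a supported flow and let $\kappa>0$. For each group $g$, with o-d pair $p$, consider the universal CBCP policy
\begin{equation}\label{eq:policy}
\tau_{e,t}:=\kappa\Delta_e,\qquad B^g:=\kappa Td^g\,(D_p-\bar L_p),
\end{equation}
where all quantities are evaluated at $y$. For any VoTs, an equilibrium exists. In every equilibrium, the lane travel times in each period equal those of $y$, and each group of pair $p$ has average travel time $\bar L_p$.
\end{lemma}

\begin{proof}
Let $\tau(r)$ be the total toll of a trip $r$ of pair $p$. At the lane times of $y$, the quantity $L_r+\tau(r)/\kappa$ is the GP time of the underlying route. Hence
\begin{equation}\label{eq:key}
L_r+\tau(r)/\kappa\ \ge\ D_p,
\end{equation}
with equality for the trips used in $y$. Let every group copy its pair's distribution over trips in every period. Averaging the equality shows that the group spends exactly its budget. Averaging the inequality shows that no affordable plan has average time below $\bar L_p$. These flows thus form an equilibrium.

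Now take two equilibria, with lane flows $(x_t)$ and $(x'_t)$, and write $\ell(x_t)$ for the vector of lane times. In each equilibrium, each group weakly prefers its own plan to its plan in the other. Dividing these inequalities by $v^g$ and adding them gives
\[
\sum_t\langle \ell(x_t)-\ell(x'_t),\,x_t-x'_t\rangle\le0 .
\]
Each lane contributes a non-negative term, so the lane times coincide. Each group therefore faces the same problem in both equilibria and has the same cost.
\end{proof}

The last paragraph also applies with top-ups, because the cash terms cancel when the inequalities are added.

\begin{example}
Let $s=1/2$, and let one unit of demand choose between two edges with latencies $x$ and $1$. Without tolls, everyone takes one unit of time. Now send $1/4$ to the express lane of the first edge, $1/2$ to its GP lane, and $1/4$ to the second edge. Both GP times equal $1$, and the first edge has gap $1/2$. The flow is supported, and \eqref{eq:policy} lets each user take that express lane on a quarter of their trips. Every user's average time falls to $7/8$.
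\end{example}

\begin{remark}\label{rem:vot}
If VoTs vary over time, Lemma~\ref{lem:impl} still applies to pooled budgets that expire after each period, by taking $T=1$. Such a budget can be read as a bound on the expected toll of a lottery over trips. We do not treat credits that can be saved while VoTs fluctuate.
\end{remark}

\section{CBCP and DBCP Comparison under the Pareto Criterion}\label{sec:pareto}

\subsection{When CBCP Benefits Every User}

With several o-d pairs, two obstacles arise. Rerouting delays the users of the roads that receive the diverted traffic. Also, compensating those users requires gaps on their roads, and these gaps may themselves change route choices.

\subsubsection{Key Assumptions and Their Implications}

\begin{assumption}\label{as:smooth}
Each $\ell_e$ is strictly increasing and continuously differentiable.
\end{assumption}

Under Assumption~\ref{as:smooth}, the untolled lane flows are unique.

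\begin{assumption}\label{as:linked}
(1) Every edge of a fastest route has $x_e^0>0$. (2) There is an untolled equilibrium route flow $f^0$ for which the following graph on $\mathcal P$ is connected: two pairs are adjacent if both send positive flow over a common edge.
\end{assumption}

Part (1) excludes an empty road that is exactly on the verge of being used. Some condition like part (2) is needed: by \eqref{eq:jensen}, the users of an isolated single road cannot all save time. Part (2) is automatic for a single pair.

\subsubsection{Main Result}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:smooth} and \ref{as:linked}, the following are equivalent.
\begin{enumerate}
\item[(a)] The flow $x^0$ does not minimize $S$ among routings that use only fastest routes.
\item[(b)] For every $\delta>0$, there is a universal CBCP policy, independent of the VoTs, with the following property. Equilibria exist, and in each of them all lane flows are within $\delta$ of their untolled values and every group's average travel time is strictly below its untolled value.
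\item[(c)] For every $\delta>0$, there is a voluntary flow $y$ with $C(y)<C^0$ whose lane flows are within $\delta$ of their untolled values.
\end{enumerate}
\end{theorem}

In words, whenever small interventions with free GP lanes can save time in aggregate, credits can save time for everyone.

Condition (a) is easy to check. Define the \emph{externality} of a route as $\sum_e x_e^0\ell_e'(x_e^0)$, summed over its edges. By the first-order conditions for minimizing $S$, (a) holds exactly when some route used in $f^0$ has a larger externality than another fastest route of the same pair. If $\ell_e(x)=b_e+a_ex^n$, the externality of a fastest route is $n(L_p^0-\sum_e b_e)$. In that case, \emph{it suffices that one o-d pair uses two routes with different free-flow times}. On a corridor, (a) never holds.

The policy can also generate revenue if the highest VoT is known.

\begin{corollary}\label{cor:revenue}
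Under Assumptions \ref{as:smooth} and \ref{as:linked} and condition (a), there is a CBCP policy with top-ups, with all groups eligible, under which every equilibrium makes every group gain and raises positive cash revenue.
\end{corollary}

The gains do not depend on pooling. Under \emph{personal budgets}, each user of group $g$ chooses a sequence of $T$ trips with total toll at most $B^g/d^g$. In equilibrium, every user's sequence has the least travel time among affordable ones.

\begin{proposition}\label{prop:personal}
Fix a supported flow and the policy \eqref{eq:policy}. Under personal budgets, equilibria exist, and every user of pair $p$ has average travel time at most $\bar L_p+o(1)$ as $T\to\infty$, uniformly over equilibria. Hence the policies constructed for Thm.~\ref{thm:main}(b) strictly benefit each individual user for all large $T$.
\end{proposition}

\subsubsection{Proof Sketch of Thm.~\ref{thm:main}}

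The main implication is (a)$\Rightarrow$(b). We raise the GP time of every used edge by the same factor $1+\epsilon$, by moving traffic out of its express lane. This preserves the set of fastest routes and opens a gap of order $\epsilon$ on every used edge. To first order, it does not change the average time on any edge.

Next, we reroute an amount $\gamma\epsilon$ of traffic in a direction that lowers $S$, where $\gamma$ is a small constant. The express lanes absorb the change, so GP times are unaffected. The total gain and the losses of individual pairs are both of order $\gamma\epsilon$.

Finally, we exchange express lane places between pairs along a spanning tree of the graph in Assumption~\ref{as:linked}. The gaps permit transfers of order $\epsilon$, which is enough to share the gain among all pairs when $\gamma$ is small. Lemma~\ref{lem:impl} implements the result. The full proof, and those of Cor.~\ref{cor:revenue} and Prop.~\ref{prop:personal}, are in App.~\ref{app:main}.

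\subsection{When DBCP Must Harm Some Users}

Tolls can benefit everyone by mitigating Braess's paradox \citep{Lawphongpanich2010}. We therefore consider \emph{series-parallel} networks, which are built from single edges by series and parallel composition and are free of this paradox \citep{Milchtaich2006}. Condition (a) already holds for two used parallel BPR roads with different free-flow times.

\begin{theorem}\label{thm:losers}
Consider a series-parallel network with one o-d pair joining its terminals, and with strictly increasing latencies. Take an equilibrium of either
\begin{enumerate}
\item[(i)] a $k$-tier DBCP policy with $ks\le1$, where we let $J$ be a largest tier; or
\item[(ii)] a CBCP policy whose set $J$ of ineligible users is at least a share $s$ of demand.
\end{enumerate}
Then every period's flow is supported, and the lowest-VoT group in $J$ does not gain. If the lane flows differ from the untolled ones in some period, this group loses. In that case, every user in $J$ loses, except for a set of highest-VoT users that is less than a share $s$ of total demand.
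\end{theorem}

Part (i) covers all two-tier discounts when $s\le1/2$, however the tolls and discounts vary over edges and periods. Part (ii) shows that broad eligibility is necessary in Thm.~\ref{thm:main}. For illustration, the case study of \citet{Chiu2026} has $s=1/4$ and about $83\%$ ineligible users. On a network covered by Thm.~\ref{thm:losers} with these shares, any policy of either kind that changes traffic harms more than $58\%$ of users.

\begin{proof}[Proof Sketch]
An induction over the series-parallel decomposition shows that, in each used subnetwork, the members of one tier who do better than the best free trip are less than a share $s$ of its flow. Since $ks\le1$, each used subnetwork also carries someone who does no better. This forces the flow to be supported, which implies that the best free trip is no faster than before. See App.~\ref{app:losers} for the full proof.
\end{proof}

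\citet{Chiu2026} prove their theorem by reproducing a credit equilibrium's lane flows with discounts. Here we can go in the opposite direction.

\begin{corollary}\label{cor:reverse}
In the setting of Thm.~\ref{thm:losers}(i), let $\bar L$ be the travel time in a DBCP equilibrium, averaged over users and periods. Some universal CBCP policy, with the same budget for all users, gives every group an average travel time of at most $\bar L$ and requires no cash payments.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:impl} to the flow of the period with the least total travel time.
\end{proof}

\section{Worst-Case Efficiency of CBCP and DBCP}\label{sec:poa}

Thm.~\ref{thm:main} does not bound the size of the gain. We now determine how close credits can come to the system optimum. A \emph{BPR instance} has latencies $\ell_e(x)=b_e+a_ex^n$ with $a_e,b_e\ge0$ and a common exponent $n\ge1$. Assumptions \ref{as:smooth} and \ref{as:linked} are not needed in this section. Define
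\begin{equation}\label{eq:beta}
\theta_*:=(n+1)^{-1/n},\qquad \beta:=\max_{\theta\ge0}\,(\theta-\theta^{n+1})=\frac{n\theta_*}{n+1}.
\end{equation}
The worst-case value of $C^0/C^\star$ is $1/(1-\beta)$ \citep{Roughgarden2003}. Let
\begin{equation}\label{eq:rho}
\rho(n,s):=\frac1{1-\beta e^{-\Gamma}},\qquad
\Gamma:=\int_{\theta_*}^1\frac{ns\,d\theta}{n(1-s)+s\theta\big((n+1)\theta^n-1\big)}.
\end{equation}

\begin{theorem}\label{thm:poa}
Fix $n\ge1$ and $s\in(0,1)$.
\begin{enumerate}
\item[(i)] Every BPR instance has a universal CBCP policy, independent of the VoTs, whose equilibria have total travel time per period at most $\min\{C^0,\rho(n,s)C^\star\}$. With one o-d pair, all groups have the same average travel time.
\item[(ii)] For every $\rho'<\rho(n,s)$, there is a BPR instance with strictly increasing latencies in which every voluntary flow $y$ has $C(y)>\rho' C^\star$.
\end{enumerate}
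\end{theorem}

In words, credits attain the best worst-case guarantee available to any policy that leaves the GP lanes free, even one that knows all VoTs and charges personalized prices. With several o-d pairs, the policy in (i) need not benefit every pair. Rounded values of the ratio are given below.

\begin{center}
\begin{tabular}{c|ccc}
 & No tolls & $s=1/4$ & $s=1/2$\\\hline
$n=1$ & 1.33 & 1.28 & 1.21\\
$n=4$ & 2.15 & 1.94 & 1.71
\end{tabular}
\end{center}

\begin{proof}[Proof Sketch]
For each $\theta\in[\theta_*,1]$, we construct a supported flow with $w_e=\theta u_e$ on all edges. If all these flows have high total travel time, their optimal potential value satisfies a differential inequality in $\theta$. Integrating it shows that $C^\star$ is high as well. For (ii), we build an instance in which the differential inequality is an equality. See App.~\ref{app:poa}.
\end{proof}

Discounts need not match this guarantee, because a cash toll can deter the wrong users.

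\begin{proposition}\label{prop:discount}
Suppose $(1-s)^{-n}\ge1+n+sn$, which holds for $s=1/2$ and all $n\ge2$. For every $\rho'<1/(1-\beta)$, there is a BPR instance with two groups in which every DBCP policy that places both groups in the same tier has total travel time above $\rho'C^\star$ in every period of every equilibrium.
\end{proposition}

Thus, under this condition and with eligibility fixed in advance, discounts have the same worst case as no tolling, even when the VoTs are known.

\section{Conclusion}\label{sec:conclusion}

We compared credits and discounts by asking whether every user can benefit. On a corridor, express lanes only redistribute travel time. With route choice, credits let an agency both improve routing and share the resulting gain. Under Assumptions \ref{as:smooth} and \ref{as:linked}, we characterized when a small credit policy benefits everyone. On single-pair series-parallel networks with $s\le1/2$, we showed that two-tier discounts cannot do so. For BPR latencies, we found the exact worst-case efficiency of credits and showed that no policy with free GP lanes improves on it.

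Our constructions require known demands and latencies, and an express lane on every edge. Extending them to networks with only some express lanes, and to saved credits under fluctuating VoTs, remains open. So does the best worst-case ratio with several o-d pairs when no pair is allowed to lose.

\appendix

\section{Proofs of the Main Theorem and Its Extensions}\label{app:main}

\subsection{Proof of Thm.~\ref{thm:main}}

\textbf{(b)$\Rightarrow$(c).} Take any equilibrium of the policy in (b). Its flows are voluntary, and at least one of them has total travel time below $C^0$.

\medskip\noindent
\textbf{(c)$\Rightarrow$(a).} There are finitely many routes and lane times are continuous. Hence, for small $\delta$, every trip along a route that is not fastest takes longer than $D_p$. The flow $y$ in (c) then uses only fastest routes, and \eqref{eq:jensen} gives $S(x)\le C(y)<S(x^0)$.

\medskip\noindent
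\textbf{(a)$\Rightarrow$(b).} Write $\ell^0_e:=\ell_e(x_e^0)$ and $\ell_e':=\ell_e'(x_e^0)$, and let $E_+:=\{e:x_e^0>0\}$. On $E_+$, we have $\ell_e^0>0$ and $\ell_e'>0$, since $\ell_e$ is non-negative, convex and strictly increasing. For a route flow $f$, let $f_{p,e}$ be the flow of pair $p$ on edge $e$.

\emph{Step 1: An improving direction.} By (a), some route flow $f^1$ on fastest routes has edge flows $x^1$ with $S(x^1)<S(x^0)$. Set $h:=x^1-x^0$. By Assumption~\ref{as:linked}(1), $h$ vanishes outside $E_+$. Both flows use only fastest routes, so $\sum_e\ell_e^0h_e=0$. Define
\[
\eta_p:=\sum_e f^0_{p,e}\,\ell_e'h_e,\qquad \bar\eta:=\frac1{|\mathcal P|}\sum_p\eta_p .
\]
By convexity of $S$,
\[
|\mathcal P|\,\bar\eta=\sum_e(\ell_e^0+x_e^0\ell_e')h_e=\nabla S(x^0)\cdot h\le S(x^1)-S(x^0)<0.
\]

\emph{Step 2: Transfers.} Take a spanning tree of the graph in Assumption~\ref{as:linked}(2), and label each of its links with a network edge shared by the two pairs. The numbers $\eta_p-\bar\eta$ sum to zero, so they are the net outflows of a signed flow on the tree. Let $z_{p,e}$ be the net outflow of $p$ over links labeled $e$. Then
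\begin{equation}\label{eq:z}
\sum_p z_{p,e}=0,\qquad \sum_e z_{p,e}=\eta_p-\bar\eta,\qquad z_{p,e}=0\ \text{ if } f^0_{p,e}=0 .
\end{equation}
Fix $\gamma>0$ small enough that
\begin{equation}\label{eq:gamma}
\gamma\ell_e'h_e\le\frac{\ell_e^0}{3}\quad(e\in E_+),\qquad
\frac{2\gamma|z_{p,e}|}{\ell_e^0}<\min\{s,1-s\}\,f^0_{p,e}\quad(f^0_{p,e}>0).
\end{equation}
All limits below are taken as $\epsilon\downarrow0$ with $\gamma$ fixed.

\emph{Step 3: Lane loads.} Let $f:=(1-\gamma\epsilon)f^0+\gamma\epsilon f^1$, whose edge flows are $x=x^0+\gamma\epsilon h$. For $e\in E_+$, define $u_e$ and $w_e$ by
\[
\ell_e(u_e)=(1+\epsilon)\ell_e^0,\qquad sw_e+(1-s)u_e=x_e .
\]
Then $u_e=x_e^0+\epsilon\ell_e^0/\ell_e'+o(\epsilon)$ and $w_e=x_e^0+O(\epsilon)>0$. Since $u_e-w_e=(u_e-x_e)/s$,
\begin{equation}\label{eq:gap}
\Delta_e=\frac{\epsilon}{s}\big(\ell_e^0-\gamma\ell_e'h_e\big)+o(\epsilon)\ \ge\ \frac{\epsilon\,\ell_e^0}{2}
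\end{equation}
for small $\epsilon$, by \eqref{eq:gamma}. The express fraction $q_e:=sw_e/x_e$ tends to $s$. Edges outside $E_+$ remain empty.

\emph{Step 4: Lane assignment.} On each $e\in E_+$, give pair $p$ the express flow
\[
q_ef_{p,e}+\frac{\gamma\epsilon\,z_{p,e}}{\Delta_e}.
\]
By \eqref{eq:z}, \eqref{eq:gamma} and \eqref{eq:gap}, this lies in $[0,f_{p,e}]$ for small $\epsilon$, and its sum over $p$ is $sw_e$. We obtain a flow $y$ over trips by choosing lanes independently along each route, with the corresponding probabilities.

Each fastest route of $p$ now has GP time $(1+\epsilon)L_p^0$. Every other route has GP time at least its untolled time, which exceeds $(1+\epsilon)L_p^0$ for small $\epsilon$. All gaps are non-negative, so $y$ is supported and $D_p=(1+\epsilon)L_p^0$.

\emph{Step 5: Travel times.} By \eqref{eq:gap}, we have $(1+\epsilon)\ell_e^0-q_e\Delta_e=\ell_e^0+\gamma\epsilon\ell_e'h_e+o(\epsilon)$. Also, $\sum_ef_{p,e}\ell_e^0=d_pL_p^0$ and $f\to f^0$. Therefore
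\begin{align*}
d_p\bar L_p&=\sum_{e\in E_+}f_{p,e}\big((1+\epsilon)\ell_e^0-q_e\Delta_e\big)-\gamma\epsilon\sum_ez_{p,e}\\
&=d_pL_p^0+\gamma\epsilon\eta_p-\gamma\epsilon(\eta_p-\bar\eta)+o(\epsilon)
\ =\ d_pL_p^0+\gamma\epsilon\bar\eta+o(\epsilon).
\end{align*}
Since $\bar\eta<0$, we have $\bar L_p<L_p^0$ for all $p$ and all small $\epsilon$. Moreover, the lane flows of $y$ tend to the untolled ones.

Now apply Lemma~\ref{lem:impl} to $y$. Latencies are strictly increasing, so every equilibrium has the lane flows of $y$. The construction did not use the VoTs, which proves (b). \qed

\subsection{Proof of Cor.~\ref{cor:revenue}}

Take the flow $y$ just constructed, and use \eqref{eq:policy} with $\kappa:=\max_gv^g$. Let $g^*$ be a group with VoT $\kappa$, and let $p^*$ be its pair. Fix $0<\xi<L^0_{p^*}-\bar L_{p^*}$, and reduce the budget of $g^*$ by $\kappa Td^{g^*}\xi$. This budget stays positive because $D_{p^*}>L^0_{p^*}$.

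At the lane times of $y$, a group's cost divided by $v^g$ is at least its average time plus its average cash payment divided by $\kappa$. By \eqref{eq:key}, this is at least $\bar L_p$ for $g\ne g^*$, and at least $\bar L_{p^*}+\xi$ for $g^*$. These bounds are attained when all groups follow $y$ and $g^*$ pays its shortfall in cash. This is thus an equilibrium in which every group gains.

By the uniqueness argument in Lemma~\ref{lem:impl}, all equilibria have the same costs and the same lane flows. Total toll charges are then the same too. They exceed total budgets by $\kappa Td^{g^*}\xi>0$, which must be paid in cash. \qed

\subsection{Proof of Prop.~\ref{prop:personal}}

Each user has a fixed finite set of affordable sequences, so minimizing the usual Beckmann potential gives an equilibrium. Let $(x_t)$ be the lane flows of any equilibrium, and let $\hat x$ be those of the supported flow $y$. Let $A$ bound the time of every trip under every flow.

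At the lane times $\ell(x_t)$, relax a user's problem by allowing a lottery over trips in each period, with the budget imposed in expectation. This linear program has $T+1$ constraints besides non-negativity, so a basic optimal solution randomizes in at most one period. Replacing that lottery by an all-GP trip gives an affordable sequence and adds at most $A$ to the time. The trip distribution of the user's pair in $y$, repeated in every period, is feasible for the relaxation. Hence each user's total time is at most $A$ plus the time of that repeated distribution, evaluated at $\ell(x_1),\dots,\ell(x_T)$.

Summing over users, with $d:=\sum_pd_p$, gives $\sum_t\langle\ell(x_t),x_t-\hat x\rangle\le Ad$. The budgets and \eqref{eq:key} give $\sum_t\langle\ell(\hat x),x_t-\hat x\rangle\ge0$. Thus
\[
\frac1T\sum_t\langle\ell(x_t)-\ell(\hat x),x_t-\hat x\rangle\le\frac{Ad}{T}.
\]
By continuity, monotonicity and compactness, for each $\zeta>0$ there is a constant $c$ such that $\|\ell(x)-\ell(\hat x)\|_1\le\zeta+c\langle\ell(x)-\ell(\hat x),x-\hat x\rangle$ for all feasible lane flows $x$. So $T^{-1}\sum_t\|\ell(x_t)-\ell(\hat x)\|_1\to0$ uniformly over equilibria. The bound on each user's time then gives an average of at most $\bar L_p+o(1)$. \qed

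\section{Proof of Thm.~\ref{thm:losers}}\label{app:losers}

Fix a period, and drop the index $p$. In both cases, each group $g$ in tier $j$ uses only trips that minimize $L_r+\mu^g\sigma^j(r)$, for some $\mu^g\ge0$, where $\sigma^j(r)\ge0$ is the sum of the tier's prices along $r$. In case (i), $\mu^g=1/v^g$. In case (ii), we treat all groups as one tier, with $k=1$ and prices $\tau$. There $\mu^g=1/v^g$ for ineligible groups, and $\mu^g$ is the Lagrange multiplier of the budget constraint for eligible groups. Nobody uses an express lane that is slower than the adjacent GP lane, so $w_e\le x_e\le u_e$ on all edges.

For a subnetwork $H$ in the series-parallel decomposition, let $X_H$ be the flow across it and $D_H$ its least GP time. Let $m_H^g\le D_H$ be the least value of $L_r+\mu^g\sigma^j(r)$ over trips across $H$. Any flow of $g$ across $H$ attains $m^g_H$. Call $g$ \emph{favored in $H$} if $m_H^g<D_H$. In that case, every group of the same tier with a smaller or equal $\mu$ is also favored in $H$. Let $F_H^j$ be the flow across $H$ of the groups of tier $j$ that are favored in $H$.

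\medskip\noindent
\textbf{Step 1: If $X_H>0$, then $F_H^j<sX_H$.} We use induction on $H$, and may assume $F_H^j>0$.

If $H$ is an edge, favored groups use only its express lane and $w_e<u_e$. Hence $F_H^j\le sw_e<sx_e$.

If $H$ is a series composition of $H_1$ and $H_2$, take the favored group of tier $j$ with the largest $\mu$. Both $m^g$ and $D$ add in series, so this group is favored in some $H_i$. Then so is every group of the tier that is favored in $H$. Hence $F_H^j\le F^j_{H_i}<sX_{H_i}=sX_H$.

If $H$ is a parallel composition, a favored group with flow across $H_i$ satisfies $m^g_{H_i}=m_H^g<D_H\le D_{H_i}$. Hence $F_H^j\le F^j_{H_1}+F^j_{H_2}<sX_H$.

\medskip\noindent
\textbf{Step 2: The flow is supported.} Let $H_1$ be one side of a parallel composition $H$, with $X_{H_1}>0$. Since $ks\le1$, Step 1 shows that $H_1$ carries a group $g$ that is not favored in $H_1$. Then
\[
D_{H_1}=m^g_{H_1}=m_H^g\le D_H\le D_{H_1}.
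\]
Thus every used side of a parallel composition attains the least GP time. By induction, every route whose edges all carry positive flow has GP time $D$.

\medskip\noindent
\textbf{Step 3: $D\ge L^0$, with equality only at the untolled lane flows.} We first show the following. If two flows $x,x'$ across $H$ have values $X\ge X'$ with $X>0$, then some route has $x_e>0$ and $x_e\ge x_e'$ on all its edges. Moreover, one of the latter inequalities can be taken strict if $x\ne x'$ on $H$.

This is clear for an edge. In series, concatenate the two routes. In parallel, choose a side on which $x$ has a larger value than $x'$. If there is none, the values agree on both sides. Then choose a side on which the flows differ or, failing that, any side with positive flow.

Apply this to $x$ and $x^0$. Along the resulting route, Step 2 gives
\[
D=\sum_e\ell_e(u_e)\ge\sum_e\ell_e(x_e)\ge\sum_e\ell_e(x_e^0)\ge L^0,
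\]
and the middle inequality is strict if $x\ne x^0$. If $x=x^0$ but $u_e>x_e$ on some edge, the same chain applies to a used route through that edge, and its first inequality is strict.

\medskip\noindent
\textbf{Step 4: Losers.} Let $g\in J$ be such that the users in $J$ with VoT at least $v^g$ are at least a share $s$ of demand. The lowest-VoT group in $J$ qualifies, since in case (i) the tier $J$ has share at least $1/k\ge s$. The users in $J$ who do not qualify have the highest VoTs and total share less than $s$.

If $g$ were favored in the whole network, all users in $J$ with VoT at least $v^g$ would be too, contradicting Step 1. So in every period, $g$ has cost $v^gD$. By Step 3, this is at least $v^gL^0$, and it is strictly larger in any period whose lane flows differ from the untolled ones. \qed

\section{Sec.~\ref{sec:poa} Proofs}\label{app:poa}

For $\theta\in[\theta_*,1]$, define
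\[
M:=1-s+s\theta,\qquad N:=1-s+s\theta^{n+1},\qquad \varphi:=(n+1)\theta^n-1\ge0,
\]
\[
Q:=(n+1)N-M=n(1-s)+s\theta\varphi>0 .
\]
Then $\Gamma=\int_{\theta_*}^1 (ns/Q)\,d\theta$. At $\theta=1$, we have $M=N=1$ and $Q=n$. At $\theta=\theta_*$, we have $Q=n(1-s)$ and $M-N=s\beta$. By \eqref{eq:beta},
\begin{equation}\label{eq:young}
u^nz-z^{n+1}\le\beta u^{n+1}\qquad\text{for all }u,z\ge0 .
\end{equation}

\subsection{Proof of Thm.~\ref{thm:poa}(i)}

Let $x^\theta$ attain the minimum in
\[
\Phi(\theta):=\min_x\ \sum_e\Big(b_ex_e+\frac{a_ex_e^{n+1}}{(n+1)M^n}\Big),
\]
taken over feasible edge flows. Then $x^\theta$ is a Wardrop equilibrium for the latencies $\ell_e(x_e/M)$. Send a fraction $s\theta/M$ of each route's flow through express lanes only, and the rest through GP lanes only. The loads are $u_e=x_e^\theta/M$ and $w_e=\theta u_e$, so this flow is supported.

Let $Z:=\sum_ea_eu_e^{n+1}$, and let $K(\theta)$ be the total travel time of the flow. Then
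\begin{equation}\label{eq:K}
K=b\cdot x^\theta+NZ,\qquad \Phi=b\cdot x^\theta+\frac{MZ}{n+1},\qquad K-\Phi=\frac{QZ}{n+1}.
\end{equation}
The minimizer is unique on edges with $a_e>0$, so $Z$ and $K$ are well defined and continuous in $\theta$. Let $K_0:=\min_\theta K(\theta)$, and note that $K_0\le K(1)=C^0$. By Lemma~\ref{lem:impl}, it suffices to prove $K_0\le\rho(n,s)C^\star$.

The envelope theorem gives $\Phi'=-nsZ/(n+1)$. By \eqref{eq:K}, the function $\Psi:=K_0-\Phi$ therefore satisfies
\[
\Psi'=\frac{ns}{Q}(K-\Phi)\ge\frac{ns}{Q}\,\Psi .
\]
Hence $\Psi(\theta)\exp\big(\int_\theta^1ns/Q\big)$ is non-decreasing. Also, $\Phi(1)\ge K(1)/(n+1)\ge K_0/(n+1)$. It follows that
\begin{equation}\label{eq:gronwall}
\Psi(\theta_*)\le e^{-\Gamma}\,\Psi(1)\le \frac{n}{n+1}\,e^{-\Gamma}K_0 .
\end{equation}

From now on, evaluate all quantities at $\theta_*$. Let $x^\star$ minimize $S$. Inequality \eqref{eq:young} and the Wardrop condition for $x^{\theta_*}$ give
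\[
C^\star\ge\sum_e(b_e+a_eu_e^n)x_e^\star-\beta Z\ge b\cdot x^{\theta_*}+(M-\beta)Z=\Phi+\frac{n(M-\theta_*)}{n+1}Z .
\]
Since $n(M-\theta_*)=(1-\theta_*)Q$, equations \eqref{eq:K} and \eqref{eq:gronwall} yield
\[
C^\star\ge\Phi+(1-\theta_*)(K-\Phi)\ge K_0-\theta_*\Psi\ge(1-\beta e^{-\Gamma})K_0 .
\]
This proves the bound. With one pair, Lemma~\ref{lem:impl} gives all groups the same average time. \qed

\subsection{Proof of Thm.~\ref{thm:poa}(ii)}

\textbf{Step 1: A curve of equal total time.} Define $U(\theta)>0$ and $X(\theta)$ by
\[
U^{n+1}:=\frac nQ\exp\Big(-\int_\theta^1\frac{ns}{Q}\Big),\qquad X:=MU .
\]
Using $Q'=s((n+1)\varphi+n)$, we obtain
\[
\frac{U'}{U}=-\frac{s\varphi}{Q}\le0,\qquad
\frac{X'}{X}=\frac{s(n+1)(1-s)(1-\theta^n)}{MQ}>0\quad(\theta<1).
\]
Write $U_*,X_*,M_*$ for the values at $\theta_*$. Then $X$ increases from $X_*$ to $X(1)=1$, and $U_*^{n+1}=e^{-\Gamma}/(1-s)$.

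Define a continuous non-increasing function $\pi$ on $[0,1]$ by $\pi(X(\theta)):=U(\theta)^n$, and by $\pi(z):=U_*^n$ for $z\le X_*$. Let $W(x):=\int_x^1\pi(z)\,dz$. Since $N'-M'=s\varphi$,
\[
\frac{d}{d\theta}\big(NU^{n+1}+W(X)\big)=U^{n+1}\Big(s\varphi+Q\,\frac{U'}{U}\Big)=0 .
\]
Evaluating at $\theta=1$ gives
\begin{equation}\label{eq:flat}
NU^{n+1}+W(X)=1\qquad\text{for all }\theta\in[\theta_*,1].
\end{equation}

\medskip\noindent
\textbf{Step 2: The instance.} There are $m$ origins, each with demand $1/m$, and one destination. Each origin is joined by an edge of latency zero to a shared edge with latency $x^n$, which ends at the destination. Origin $i$ also has its own bypass to the destination, with constant latency $\pi((i-1)/m)$.

\medskip\noindent
\textbf{Step 3: Every voluntary flow has $C(y)\ge1$.} Let $x$, $w$ and $u$ be the flow and loads on the shared edge. Every pair has $D_p\le u^n$, so $w\le x\le u$. The bypasses carry flow $1-x$, and their total time is at least $W(x)$. Thus
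\begin{equation}\label{eq:lower}
C(y)\ge W(x)+sw^{n+1}+(1-s)u^{n+1}.
\end{equation}
If $x=1$, convexity gives $C(y)\ge1$. Suppose $x<1$. The origins with $(i-1)/m>x$ have total demand less than $1-x$, so some origin with $(i-1)/m\le x$ uses its bypass. The flow is voluntary, so $u^n\ge\pi(x)$.

If $x=X(\theta)$ for some $\theta$, then $u\ge U(\theta)\ge x$. For fixed $x$, the right side of \eqref{eq:lower} is non-decreasing in $u\ge x$. At $u=U(\theta)$ we have $w=\theta U(\theta)$, so it equals $1$ by \eqref{eq:flat}.

If $x<X_*$, then $u\ge U_*$ and $W(x)=W(X_*)+U_*^n(X_*-x)$. Substituting $x=sw+(1-s)u$ into \eqref{eq:lower}, and using \eqref{eq:young} and \eqref{eq:flat}, gives
\begin{align*}
C(y)&\ge W(X_*)+M_*U_*^{n+1}+s(w^{n+1}-U_*^nw)+(1-s)(u^{n+1}-U_*^nu)\\
&\ge W(X_*)+(M_*-s\beta)U_*^{n+1}=1 .
\end{align*}

\medskip\noindent
\textbf{Step 4: The optimum.} Send the flow $\theta_*U_*\le X_*$ with the slowest bypasses over the shared edge, with equal loads, and send the rest over the bypasses. As $m\to\infty$, the total time tends to
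\[
W(X_*)+(M_*-\beta)U_*^{n+1}=1-(1-s)\beta U_*^{n+1}=1-\beta e^{-\Gamma}.
\]
For large $m$, we thus have $\rho'C^\star<1$.

Finally, add $\zeta x^n$ to every latency, so that all latencies are strictly increasing. As $\zeta\downarrow0$, the optimum converges, and every limit of voluntary flows is voluntary in the original instance. By compactness, the strict inequality $C(y)>\rho'C^\star$ persists for all voluntary flows when $\zeta$ is small. \qed

\subsection{Proof of Prop.~\ref{prop:discount}}

A \emph{captive} group, with demand $\theta_*$ and VoT $1$, must use an edge with latency $x^n$. A \emph{flexible} group, with demand $1-\theta_*$ and VoT $V$, can reach that edge in zero time or take a bypass with latency $1$. Sending the flexible group over the bypass shows that $C^\star\le\theta_*^{n+1}+1-\theta_*=1-\beta$.

Fix a period of an equilibrium. Let $\sigma$ be the common price of the shared express lane, and let $w\le u$ be the loads on the shared edge.

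\medskip\noindent
\textbf{Case 1: Some captive user takes the shared express lane.} Then $\sigma\le u^n\le(1-s)^{-n}$. If nobody uses the bypass, the total time is at least $1$ by \eqref{eq:jensen}. Otherwise $1\le w^n+\sigma/V$, so every trip takes at least $1-(1-s)^{-n}/V$.

\medskip\noindent
\textbf{Case 2: No captive user takes it.} Then $u^n\ge\theta_*^n(1-s)^{-n}\ge1$, by the hypothesis on $n$ and $s$. Captive users spend at least $\theta_*^{n+1}(1-s)^{-n}$ in total. Flexible users outside the shared express lane take at least one unit of time, so their group spends at least $1-\theta_*-s(w-w^{n+1})\ge1-\theta_*-s\beta$. The total time is therefore at least
\[
1+\frac{\theta_*}{n+1}\big((1-s)^{-n}-1-n-sn\big)\ge1 .
\]

In both cases, the total time is at least $1-(1-s)^{-n}/V$. Taking $V$ large completes the proof. \qed

\end{document}
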